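# On the memory needed for efficient social learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents guess a binary state in turn, each seeing a private signal and the $k_n$ most recent guesses. We ask how long this window must be for the expected number of wrong guesses *in a given state* to be finite. For symmetric signals, Rosenberg and Vieille showed that the last guess does as well as the whole history. We show that this fails without symmetry. When memory is bounded, efficiency is decided by a new integral test, which couples the two tails of the private belief. For power tails, we find the order of the equilibrium error rate for every memory profile, and with it a sharp polynomial threshold on $k_n$. Finally, a window replaces the whole history for all signal distributions if and only if it covers a positive fraction of the past.

---

The two mistakes that a society can make in a binary choice are often of interest to different parties. A regulator wants to know how many consumers will adopt a product if it is bad, and its maker how many will reject it if it is good. The evidence available to individuals is often lopsided as well, since it may be much easier to discover a defect than to make sure that there is none. Can a society learn one state quickly while it learns the other one slowly?

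In the sequential model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), with the unbounded private beliefs of Smith and Sørensen (2000), it can. Call learning *efficient in state $L$* if the expected number of wrong guesses given $L$ is finite, and let $F$ be the cdf of the private belief in the other state, $H$. Rosenberg and Vieille (2017, henceforth RV) show that with public guesses the relevant condition is $\int_0^1dp/F(p)<\infty$. It involves only the signals that point to $L$. They obtain the same condition when each agent sees only the last guess, which suggests that the rest of the history is irrelevant to efficiency.

This second result assumes that signals are symmetric across states, and so excludes the situation we began with. We ask how much of the history agents must see if slow learning in one state is not to spoil the other. Agent $n$ will observe the last $k_n$ guesses. There are three results.

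First, when $(k_n)$ is bounded, efficiency in state $L$ requires a second condition,
$$\int_0^1\frac{dp}{F(\varphi(p))}<\infty,\qquad\text{where }\ \varphi(p)F(\varphi(p))=p\,(1-F(1-p)).$$
The two conditions together are sufficient for every $F$, and they are necessary under a mild restriction on the upper tail. The second one fails in ordinary examples. If signals are $\chi^2_1$ in state $L$ and $\chi^2_3$ in state $H$, learning is efficient in state $L$ with public guesses, and inefficient with every bounded memory.

Second, we solve all the intermediate setups when $F(p)\asymp p^\beta$ and $1-F(1-p)\asymp p^\gamma$. For a window of length $k_n\asymp n^\kappa$, the frequency of mistakes around round $n$ in state $L$ is of order $n^{-a}$, with
$$a=\min\left\{\frac1\beta,\ \ 1+\frac1\gamma,\ \ \frac{1+1/\gamma+\kappa/\beta}{1+\beta}\right\}.$$
Efficiency thus holds exactly when $\beta<1$ and $\kappa>\beta^2-\beta/\gamma$.

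Third, the criterion of RV is valid for all $F$ if and only if $\liminf k_n/n>0$. Even a window of length $n/\log\log n$ is too short for some signal distributions.

All three results come from one mechanism. As long as wrong herds are being overturned in the slow state, Bayes' rule forces correct herds to be overturned in the fast state. Such a false alarm is soon corrected if later agents can see that it is recent. Once it fills the window, they take it for an old and reliable herd.

The closest work is RV. Their theorems are not contradicted: we show that their symmetry assumption is essential, and we find what holds without it. Hann-Caruthers, Martynov and Tamuz (2018) study the speed of learning with public guesses, and report an early example of Smith and Sørensen in which the expected time to learn is finite in only one state. Arieli et al. (2025) also note that outcomes may differ across states. Both papers assume that the whole history is observed. Çelen and Kariv (2004) and Acemoglu et al. (2011) study learning from the last guess, and Lobel et al. (2009) bound the *ex ante* error in that setup. Finite memory is studied by Cover (1969) and, for bounded beliefs, by Drakopoulos, Ozdaglar and Tsitsiklis (2013). Brandl, Huang and Jain (2026) show, for symmetric power tails, that no disclosure policy restores *ex ante* efficiency when public guesses fail to deliver it. We are not aware of earlier results on the coupling of the two tails, or of matching bounds on equilibrium errors for growing windows.

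Our proofs borrow three ideas. These are the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011), the overturning principle of Smith and Sørensen (2000), and the decomposition of play into runs used by RV and by Hann-Caruthers et al. (2018). The new difficulty is that a window can take $2^{k_n}$ values, and no public belief summarizes the past. We handle it with two-sided bounds on the survival of a run, which hold however much of the earlier history has been forgotten.

Section 1 sets up the model. Section 2 states the main results, explains them and gives examples. Section 3 discusses the value of better signals and an alternative feedback. The main proofs are in the appendix.

## 1 The Model

### 1.1 Framework and first definitions

The state $\theta$ is $L$ or $H$ with equal probabilities, and $\mathbf P_\theta$ is the probability given $\theta$. Agents $n=1,2,\dots$ receive signals that are i.i.d. given $\theta$. The *private belief* $q_n$ is the probability of $H$ given the signal of agent $n$. Its unconditional cdf is $F$, and $\tilde F(p):=1-F(1-p)$ is the cdf of $1-q_n$. Throughout, a tilde indicates that the roles of the two states are exchanged.

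We assume that $F$ is continuous, with $F(0)=0$ and $0<F<1$ on $(0,1)$. Any such $F$ with mean $\frac12$ arises from some signal. We set $F=\tilde F=1$ on $[1,\infty)$.

A *memory profile* is a sequence $(k_n)_{n\ge2}$ with
$$k_2=1,\qquad k_{n+1}-k_n\in\{0,1\}.$$
Thus windows never shrink, and a forgotten guess is never seen again. Agent $n$ knows her rank and the profile. She observes $q_n$ and $(a_{n-k_n},\dots,a_{n-1})$, and makes the guess $a_n\in\{l,h\}$ that is more likely to be correct. Ties have probability zero, so the law of the guesses is unique. The two setups of RV are $k_n=n-1$ and $k_n=1$.

### 1.2 Efficiency notions

Let $N$ be the total number of wrong guesses. Following RV, learning is *efficient in state $\theta$* if $\mathbf E_\theta[N]<\infty$. It is *ex ante efficient* if this holds in both states. We state results for state $L$.

The map $p\mapsto pF(p)$ is continuous and strictly increasing, so the equation $\varphi(p)F(\varphi(p))=p\tilde F(p)$ defines a function $\varphi$. Set
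$$I:=\int_0^1\frac{dp}{F(p)},\qquad \tilde I:=\int_0^1\frac{dp}{\tilde F(p)},\qquad J:=\int_0^1\frac{dp}{F(\varphi(p))}.$$
For symmetric signals, $\tilde F=F$ and the three integrals coincide.

We write $a\lesssim b$ when $a/b$ is bounded above, and $a\asymp b$ when $a\lesssim b\lesssim a$.

## 2 Main results

### 2.1 The ex ante benchmark

When the two states are counted together, memory is irrelevant. This extends the equivalence of RV to all profiles and to asymmetric signals.

**Proposition 1** *For every $F$ and every memory profile, learning is ex ante efficient if and only if $I+\tilde I<\infty$.*

We will also see that $I=\infty$ always precludes efficiency in state $L$. The case left to decide is therefore $I<\infty=\tilde I$.

### 2.2 Bounded memory

The necessity part of our first theorem uses one condition on the upper tail.

(**R**) There is $d>1$ such that $\tilde F(p/d)\le\frac12\tilde F(p)$ for all small $p$.

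This condition excludes long flat stretches of $\tilde F$, and allows it to be arbitrarily thin. It holds if $\tilde F(p)\asymp p^\gamma$. It also holds if the log-likelihood ratio of the signal has a log-concave density in state $H$ (Lemma 5). No restriction is placed on the lower tail.

**Theorem 1** *For every $F$ and every memory profile, $\mathbf E_L[N]\le16(I+J)$. If $(k_n)$ is bounded and (**R**) holds, then*
$$\mathbf E_L[N]<\infty\iff I<\infty\ \text{ and }\ J<\infty.$$

The criterion does not depend on the bound on $k_n$. When the last guess is not enough, no fixed number of recent guesses is.

### 2.3 Growing memory

For power tails we can determine the error rate under any profile. Given $\beta,\gamma>0$, define
$$G(n,k):=n^{-1/\beta}+n^{-1-1/\gamma}+\left(n^{-1-1/\gamma}\,k^{-1/\beta}\right)^{1/(1+\beta)}.$$

**Theorem 2** *Assume $F(p)\asymp p^\beta$ and $\tilde F(p)\asymp p^\gamma$ on $(0,1]$. There are $c,C>0$, which depend only on $F$, such that for every memory profile and every $n\ge4$,*
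$$c\,G(n,k_{2n})\le\frac1n\sum_{t=n}^{2n-1}\mathbf P_L(a_t=h)\le C\,G(n,k_{\lceil n/2\rceil}).$$

**Corollary 1** *Under these assumptions, learning is efficient in state $L$ if and only if*
$$\beta<1\quad\text{and}\quad\sum_n\left(n^{1+1/\gamma}\,k_n^{1/\beta}\right)^{-1/(1+\beta)}<\infty.$$

**Proof.** Sum the bounds of Theorem 2 over dyadic blocks. Since $G(2n,k)\asymp G(n,k)$ and $G(n,k_n)$ decreases in $n$, Cauchy condensation shows that $\mathbf E_L[N]$ is finite exactly when $\sum_nG(n,k_n)$ is. ■

Let $\beta<1$. Bounded memory suffices if and only if $\beta\gamma<1$. If $\beta\gamma\ge1$, the profile $k_n\asymp n^{\beta^2-\beta/\gamma}(\log n)^\lambda$ is efficient in state $L$ if and only if $\lambda>\beta(1+\beta)$.

The critical exponent approaches 1 as $\beta\to1$ and $\gamma\to\infty$. The next theorem identifies exactly the profiles that work for all signal distributions.

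**Theorem 3** *For a memory profile $(k_n)$, the following are equivalent.*

*(i) For every $F$, $\ \mathbf E_L[N]<\infty\iff I<\infty$.*

*(ii) $\liminf_n k_n/n>0$.*

No regularity of $F$ is assumed in (i). In particular, the condition (A1) of RV is not needed for public guesses, as their footnote 14 anticipates.

### 2.4 Heuristics

This subsection is informal. Take power tails with $\beta<1<\gamma$.

In state $H$, the probability $y_n$ of a wrong guess is about $n^{-1/\gamma}$, so wrong herds on $l$ are overturned at rate $n^{-1-1/\gamma}$. An agent who overturns a herd is typically not far from indifferent. Her action must then have a comparable probability in state $L$, where it is a mistake. False alarms therefore occur in state $L$ at rate $n^{-1-1/\gamma}$. This is the second term of $G$. It is always summable, so efficiency depends on how long an alarm lasts.

While the start of a run of $h$'s is in view, agents treat the run with suspicion. In state $L$ it survives $m$ rounds with probability about $m^{-1/\beta}$. Applied to the run that starts with agent 1, this gives the first term of $G$.

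A fraction $k_n^{-1/\beta}$ of the false alarms survive long enough to fill the window. They are then pooled with the old herds on $h$. If this pool has probability $X_n$ in state $L$, it is left at rate $F(X_n)\approx X_n^\beta$. Equating outflow and inflow gives
$$X_n^{1+\beta}\approx n^{-1-1/\gamma}k_n^{-1/\beta},$$
which is the third term of $G$.

For general tails and bounded memory, the same balance reads $X_nF(X_n)\approx y_n\tilde F(y_n)$, that is, $X_n\approx\varphi(y_n)$. A fall $dy$ of the error in state $H$ creates a mass of false alarms of order $dy$, each lasting $1/F(\varphi(y))$ rounds. Their total cost is $J$.

### 2.5 Applications

*Beta signals.* Let the signal be $\mathrm{Beta}(\beta,\gamma+1)$ in state $L$ and $\mathrm{Beta}(\beta+1,\gamma)$ in state $H$. The likelihood ratio at $z$ is $\frac\gamma\beta\cdot\frac z{1-z}$, so Theorem 2 applies with exponents $\beta$ and $\gamma$. For $\beta=\frac12$ and $\gamma=4$, the orders of magnitude in state $L$ are as follows.

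| Memory $k_n$ | Error rate around round $n$ | Expected mistakes up to round $n$ |
|---|---|---|
| bounded | $n^{-5/6}$ | $n^{1/6}$ |
| $n^{1/8}$ | $n^{-1}$ | $\log n$ |
| $n^{5/16}$ or more | $n^{-5/4}$ | bounded |

*Thin upper tails.* Suppose that $F(p)\asymp p^\beta$, that (**R**) holds, and that $\tilde F(p)\lesssim p^{1/\beta}$. Then $\varphi(p)\lesssim p^{1/\beta}$, so $F(\varphi(p))\lesssim p$ and $J=\infty$. Bounded memory is then inefficient in state $L$, however small $\beta$ is.

This covers the $\chi^2$ example of the introduction. There the likelihood ratio equals the signal, and its logarithm has a log-concave density. Moreover $\beta=\frac12$, and $\tilde F$ vanishes faster than every power.

## 3 Further results

### 3.1 Better signals can hurt

RV (Corollary 6) deduce from their criterion that making signals more informative preserves efficiency. With asymmetric signals and bounded memory, one of their own examples shows the opposite effect.

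**Proposition 2** *Let signals be exponential with rate $\lambda_\theta$, where $\lambda_H>2\lambda_L$. Then learning is efficient in state $L$ for every memory profile.*

*Now give each agent an additional, conditionally independent signal, distributed as $\mathcal N(0,1)$ in state $L$ and $\mathcal N(\eta,1)$ in state $H$, with $\eta>0$ arbitrarily small. Then learning is inefficient in state $L$ for every bounded profile, and remains efficient in state $L$ with public guesses.*

**Proof.** Put $\beta=\lambda_L/(\lambda_H-\lambda_L)<1$ and $b=1+1/\beta$. The likelihood ratio $\rho=q/(1-q)$ of the exponential signal is below $b$ almost surely. This signal is thus outside our standing assumptions, and we argue directly. For $r\le b$,
$$\mathbf P_L(\rho<r)=(r/b)^\beta,\qquad \mathbf P_H(\rho<r)=(r/b)^{\beta+1}.$$

We claim that almost surely no $h$ follows an $l$. Suppose this holds before round $n$. An agent $j\le n$ who sees only $h$'s knows that all her predecessors guessed $h$, an event with some odds $r\le1$ in favor of $L$. She guesses $l$ when $\rho<r$. The event that the first $l$ occurs in round $j$ therefore has odds $r\cdot b/r=b$. Any observation of agent $n$ that contains an $l$ is a union of such events, and also has odds $b$. Since $\rho<b$, she guesses $l$, which proves the claim.

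Play is thus the same under all profiles, and in state $L$ there are no mistakes after the first correct guess. As $I<\infty$, Theorem 3 of RV says that this guess arrives in finite expected time.

With the extra signal, the likelihood ratio is $\rho e^Z$, where $Z$ is Gaussian in each state. Beliefs are now unbounded on both sides. Since $\mathbf E_L[e^{-\beta Z}]<\infty$, we still have $F(p)\asymp p^\beta$. Since $\rho e^Z\le be^Z$, the function $\tilde F$ vanishes faster than every power. Finally, the density of $\ln\rho+Z$ is a convolution of log-concave densities, so (**R**) holds. Hence $I<\infty=J$, and Theorems 1 and 3 apply. ■

### 3.2 An alternative feedback

The heuristics suggest that a long window is useful because it reveals the age of the current herd. Disclosing this age is indeed enough.

**Proposition 3** *Suppose that each agent observes only the last guess and the number of consecutive times it has just been made. Then, for every $F$, $\ \mathbf E_L[N]<\infty\iff I<\infty$.*

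## A Preliminaries

The profile is arbitrary in this section. Each statement has a mirror image, obtained by exchanging the states.

### A.1 One decision

Let $\rho_n=q_n/(1-q_n)$ be the likelihood ratio $d\mathbf P_H/d\mathbf P_L$ of the $n$-th signal. For $r>0$, set
$$f(r):=\mathbf P_L(\rho<r),\qquad u(r):=\mathbf P_H(\rho<r),\qquad g(r):=rf(r)-u(r)=\int_0^rf.$$
Their mirror images are $\tilde f(s)=\mathbf P_H(1/\rho<s)$, $\tilde u(s)=\mathbf P_L(1/\rho<s)$ and $\tilde g$. The cdf of $q$ given $L$ lies between $F$ and $2F$. Hence
$$f(r)\le2F(r)\ \ (r>0),\qquad f(r)\ge F(r/2)\ \text{ and }\ g(r)\ge\tfrac r2F(r/4)\ \ (0<r\le1).\tag{1}$$
We use the signed measure $\mu:=\mathbf P_H-\mathbf P_L$ and the positive constants
$$\delta:=\mu(\rho>1),\qquad c_0:=\min\{1-f(1),\,1-\tilde f(1)\},\qquad\Lambda:=1/(c_0\delta).$$

A *window* of agent $n$ is an event $w$ that specifies all the guesses she observes. Since beliefs are unbounded, every window has positive probability in both states. On $w$, she guesses $l$ when $\rho_n<r(w):=\mathbf P_L(w)/\mathbf P_H(w)$.

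An event is *visible* to agent $n$ if it is a union of her windows. Because $n-k_n$ is nondecreasing, every window of agent $n+1$ has the form $D\cap\{a_n=a\}$, with $D$ visible to agent $n$.

**Lemma 1** *(a) If $D$ is visible to agent $n$, then $\mu(D,a_n=h)\ge0\ge\mu(D,a_n=l)$. If also $\mathbf P_H(D)\le M$, then*
$$\mathbf P_L(D,a_n=l)\ge-\mu(D,a_n=l)\ge M\,g\big(\mathbf P_L(D)/M\big).$$

*(b) Let $w$ be a window of agent $n$ that ends with $h$, and let $w':=w\cap\{a_n=h\}$. Then*
$$r(w)\le1,\qquad\mathbf P_L(w')\ge c_0\mathbf P_L(w),\qquad\mu(w')\ge\max\{\mu(w),\,\delta\,\mathbf P_H(w)\}.$$

**Proof.** Among the subevents of $D$ determined by the window and the signal of agent $n$, the event $D\cap\{a_n=h\}$ maximizes $\mu$, and $D\cap\{a_n=l\}$ minimizes it. For (a), compare with the empty set, and with $D\cap\{\rho_n<\mathbf P_L(D)/M\}$.

For (b), part (a) applied to agent $n-1$ gives $\mu(w)\ge0$, that is, $r(w)\le1$. Thus $1-f(r(w))\ge c_0$. For the last inequality, compare $w'$ with $w$ and with $w\cap\{\rho_n>1\}$. ■

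Write $x_n:=\mathbf P_L(a_n=h)$, $y_n:=\mathbf P_H(a_n=l)$ and $e_n:=x_n+y_n=1-\mu(a_n=h)\le1$. By Lemma 1(a) with $M=1$,
$$\Delta_n:=e_n-e_{n+1}=\mu(a_n=l,a_{n+1}=h)-\mu(a_n=h,a_{n+1}=l)\ge\tilde g(y_n)+g(x_n).\tag{2}$$
In particular $e_n$ decreases to 0. Note that $\mathbf E_L[N]=\sum_nx_n$.

### A.2 Unanimous windows

For $n\ge2$, let $E_n$ be the event that agent $n$ sees only $h$'s, and $\tilde E_n$ the event that she sees only $l$'s. Set
$$X_n:=\mathbf P_L(E_n),\quad r_n:=\frac{X_n}{\mathbf P_H(E_n)},\quad Y_n:=\mathbf P_H(\tilde E_n),\quad s_n:=\frac{Y_n}{\mathbf P_L(\tilde E_n)},\quad\iota_n:=\mathbf P_L(E_{n+1}\setminus E_n).$$
Then $X_{n+1}\le x_n$, $Y_{n+1}\le y_n$, and
$$X_{n+1}=X_n(1-f(r_n))+\iota_n,\qquad Y_{n+1}\ge Y_n(1-\tilde f(s_n)).\tag{3}$$
Both factors in parentheses are at least $c_0$. Define a decreasing sequence by $\xi_1=1$ and $\xi_{m+1}=\xi_m-g(\xi_m)$.

**Lemma 2** *One has $\mathbf P_H(E_n)\ge\delta$ and $\mathbf P_L(\tilde E_n)\ge\delta$. Hence $X_n\le r_n\le X_n/\delta$ and $Y_n\le s_n\le Y_n/\delta$. Moreover, for $2\le t\le n$,*
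$$X_{n+1}\le X_n-g(X_n)+\iota_n,\qquad X_n\le\xi_{n-t+1}+\sum_{i=t}^{n-1}\iota_i.\tag{4}$$

**Proof.** We have $E_{n+1}=D\cap\{a_n=h\}$, where $D\supseteq E_n$ is visible to agent $n$. By optimality, $\mu(E_{n+1})\ge\mu(E_n)$. Since $\mu(E_2)=\delta$, the first claim follows.

The first inequality in (4) is Lemma 1(a) with $M=1$. The second follows by induction, because $z\mapsto z-g(z)$ is nondecreasing and 1-Lipschitz. ■

### A.3 Runs

For $j\ge2$ and $m\ge1$, let
$$D_{j,m}:=\{a_{j-1}=l,\ a_j=\dots=a_{j+m-1}=h\},\qquad S_j:=\mathbf P_H(D_{j,1}).$$
Restricting to the window $\tilde E_j$ gives
$$\mathbf P_L(D_{j,1})\ge\mathbf P_L(\tilde E_j)\,\tilde u(s_j)\ge\delta\,\tilde u(s_j).\tag{5}$$

The run that starts in round $j$ fills the window at the age $m(j):=\inf\{m\ge1:k_{j+m}\le m\}$, which may be infinite. For $m<m(j)$, the event $D_{j,m}$ is visible to agent $j+m$.

If $k_{n+1}=k_n+1$, then $\iota_n=0$. The map $j\mapsto n=j+m(j)-1$ is a bijection from $\{j:m(j)<\infty\}$ onto $\{n:k_{n+1}=k_n\}$. For corresponding $j$ and $n$, we have $E_{n+1}\setminus E_n=D_{j,m(j)}$, and so
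$$m(j)=k_n,\qquad\iota_n=\mathbf P_L(D_{j,m(j)}).\tag{6}$$

**Lemma 3** *For every integer $m$ with $1\le m\le m(j)$ and every $r\in(0,1]$,*
$$c_0\delta\,r\,(1-f(r))^m\,\mathbf P_L(D_{j,1})\ \le\ \mathbf P_L(D_{j,m})\ \le\ S_j\,\xi_m.$$

**Proof.** Let $z_m=\mathbf P_L(D_{j,m})/S_j$. Lemma 1(a) gives $z_1\le1$. With $M=S_j$, it also gives $z_{m+1}\le z_m-g(z_m)$ for $m<m(j)$. The upper bound follows.

The lower bound is trivial for $m=1$, so assume $m(j)\ge2$. For an event $D$, put
$$\Psi(D):=\min\{\mathbf P_L(D),\ c_0r\,\mu(D)\}.$$
As the minimum of two additive set functions, $\Psi$ is superadditive on disjoint events.

Let $w$ and $w'$ be as in Lemma 1(b). If $r(w)\le r$, then $\mathbf P_L(w')\ge(1-f(r))\mathbf P_L(w)$. If $r(w)>r$, then $\mathbf P_L(w')\ge c_0r\,\mathbf P_H(w)\ge\Psi(w)$. Since $\mu(w')\ge\mu(w)\ge0$, in both cases
$$\Psi(w')\ge(1-f(r))\,\Psi(w).\tag{7}$$
Lemma 1(b) also gives $\Psi(w')\ge c_0\delta r\,\mathbf P_L(w)$.

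For $1\le m<m(j)$, let $\Psi_m$ be the sum of $\Psi(w')$ over the windows $w\subseteq D_{j,m}$ of agent $j+m$. These events $w'$ partition $D_{j,m+1}$. Thus $\mathbf P_L(D_{j,m+1})\ge\Psi_m$, and we have just seen that $\Psi_1\ge c_0\delta r\,\mathbf P_L(D_{j,1})$.

If $m+1<m(j)$, each window of agent $j+m+1$ inside $D_{j,m+1}$ is a union of such events $w'$. Superadditivity and (7) then give $\Psi_{m+1}\ge(1-f(r))\Psi_m$. The lower bound follows by induction. ■

If $a_n=h$, then either $E_{n+1}$ occurs or the start of the current run is visible to agent $n+1$. Therefore
$$x_n\le X_{n+1}+\sum_{j=2}^nS_j\,\xi_{n+1-j}.\tag{8}$$

**Lemma 4** *If $k_{j+1}\ge2$, then $\delta S_j\le\Delta_{j-1}+\Delta_j$.*

**Proof.** The event $D_{j,1}$ is visible to agent $j+1$. Summing Lemma 1(b) over the windows that it contains,
$$\delta S_j\le\mu(D_{j,2})=\mu(D_{j,1})-\mu(D_{j,1},a_{j+1}=l).$$
By (2) and the signs in Lemma 1(a), $\mu(D_{j,1})\le\Delta_{j-1}$ and $-\mu(D_{j,1},a_{j+1}=l)\le\Delta_j$. ■

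### A.4 Condition (R)

**Lemma 5** *Under (**R**), $\tilde u(s)\gtrsim s\tilde f(s)$ on $(0,1]$. Condition (**R**) holds if $\ln\rho$ has a log-concave density under $\mathbf P_H$.*

**Proof.** For small $s$, (1) and (**R**) give $\tilde f(s/2d^2)\le2\tilde F(s/2d^2)\le\frac12\tilde F(s/2)\le\frac12\tilde f(s)$. Hence
$$\tilde u(s)=\mathbf E_H\big[\rho^{-1};\,\rho^{-1}<s\big]\ge\frac s{4d^2}\,\tilde f(s).$$
Away from 0, the claim follows from continuity and positivity.

A log-concave density has a log-concave survival function. In that case there is $d$ such that $\tilde f(s/d)\le\frac14\tilde f(s)$ for small $s$. By (1), $\tilde F(p/2d)\le\tilde f(p/d)\le\frac14\tilde f(p)\le\frac12\tilde F(p)$ for small $p$. ■

## B Bounded memory: Proofs of Theorem 1 and Proposition 1

Let $A$ and $B$ be the inverses of $p\mapsto pF(p)$ and $p\mapsto p\tilde F(p)$. The function
$$W(v):=\frac{A(v)}v=\frac1{F(A(v))}$$
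is nonincreasing, so $A(\lambda v)\ge\lambda A(v)$ for $\lambda\le1$. By a change of variable,
$$I=\int_0^1W\,dA,\qquad J=\int_0^1W\,dB.$$

**Lemma 6** *For every profile, $\mathbf E_L[N]\le16(I+J)$.*

**Proof.** By (1) and (2), $x_n\le4A(\Delta_n)$ and $y_n\le4B(\Delta_n)$. Let $V$ be the inverse of $4(A+B)$. Then $V(e)\le\Delta_n$ for all $e\le e_n$, so
$$x_n\le4\Delta_nW(\Delta_n)\le4\int_{e_{n+1}}^{e_n}W(V(e))\,de.$$
Summing over $n$ gives $\mathbf E_L[N]\le4\int_0^8W(V(e))\,de=16\int_0^1W\,d(A+B)$. ■

**Lemma 7** *For every profile, $\mathbf E_L[N]<\infty$ implies $I<\infty$ and $\sum_nA(\iota_n)<\infty$.*

**Proof.** We have $\sum X_n<\infty$. Let $X_n':=X_n(1-f(r_n))\ge c_0X_n$. For $z\in[X_n',X_n]$, Lemma 2 gives $r_n\le\Lambda z$, so $f(r_n)\le2F(\Lambda z)$. Therefore
$$\int_{X_n'}^{X_n}\frac{dz}{2F(\Lambda z)}\le X_n.\tag{9}$$
Since $X_{n+1}\ge X_n'$ and $X_n\to0$, these intervals cover $(0,X_2]$. Summing (9) shows that $I<\infty$.

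The function $\Pi(x):=\int_0^x\frac{dz}{2F(\Lambda z)}$ is thus bounded on $[0,1]$. By (3) and (9),
$$\Pi(X_{n+1})-\Pi(X_n)\ge\frac{\iota_n}{2F(\Lambda X_{n+1})}-X_n.$$
Hence $\sum_n\iota_n/F(\Lambda X_{n+1})<\infty$.

Finally, $A(\iota)\le z+\iota/F(z)$ for every $z>0$. Indeed, if $A(\iota)>z$, then $A(\iota)=\iota/F(A(\iota))\le\iota/F(z)$. Taking $\iota=\iota_n$ and $z=\Lambda X_{n+1}$ completes the proof. ■

**Proof of Theorem 1.** By Lemmas 6 and 7, it remains to show that efficiency implies $J<\infty$. Assume $\mathbf E_L[N]<\infty$, and let $k$ be the final value of $k_n$, so that $m(j)=k$ for large $j$.

Put $\psi_j:=Y_j\tilde f(s_j)$. By (5) and Lemma 5, $\mathbf P_L(D_{j,1})\gtrsim\psi_j$. By (6) and Lemma 3 with $r=1$, it follows that $\iota_{j+k-1}\gtrsim\psi_j$ for large $j$. Lemma 7 then gives $\sum_jA(\psi_j)<\infty$.

Let $z\in[Y_j-\psi_j,Y_j]$. Then $z\ge c_0Y_j$, so $Y_j\le s_j\le\Lambda z$. By (1), $\psi_j\le2\Lambda z\,\tilde F(2\Lambda z)$, and hence $W(\psi_j)\ge1/F(\varphi(2\Lambda z))$. Therefore
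$$A(\psi_j)=\psi_jW(\psi_j)\ge\int_{Y_j-\psi_j}^{Y_j}\frac{dz}{F(\varphi(2\Lambda z))}.$$
By (3) and since $Y_j\to0$, these intervals cover $(0,Y_2]$. Thus $J<\infty$. ■

**Proof of Proposition 1.** Necessity is Lemma 7 and its mirror image.

For sufficiency, note that a continuous increasing function $\Phi$ with $\Phi(0)=0$ satisfies $\int_0^1\frac{d\Phi(v)}v=\Phi(1)+\int_0^1\frac{\Phi(v)}{v^2}dv$, which is monotone in $\Phi$. Since $AB\le\frac12(A^2+B^2)$,
$$J+\tilde J=\int_0^1\frac{d(AB)}v\le\int_0^1\frac{d(A^2+B^2)}{2v}=I+\tilde I.$$
Lemma 6 and its mirror image give $\mathbf E_L[N]+\mathbf E_H[N]\le32(I+\tilde I)$. ■

## C Error rates: Proof of Theorem 2

Implied constants depend only on $F$. By (1) and Lemma 5, on $(0,1]$,
$$f(r)\asymp r^\beta,\qquad g(r)\asymp r^{1+\beta},\qquad\tilde f(s)\asymp s^\gamma,\qquad\tilde g(s)\asymp\tilde u(s)\asymp s^{1+\gamma}.$$

We use two elementary facts about positive sequences. If $z_{m+1}\le z_m-cz_m^{1+a}$, then $z_{m+1}^{-a}\ge z_m^{-a}+ac$. If $z_{m+1}\ge z_m\max\{c_0,1-Cz_m^a\}$, then $z_{m+1}^{-a}-z_m^{-a}$ is bounded above.

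Apply the first fact to $(\xi_m)$, and to (2) with $a=\max\{\beta,\gamma\}$. Apply the second to (3), using Lemma 2. This gives
$$\xi_m\lesssim m^{-1/\beta},\qquad e_n\lesssim n^{-1/\beta}+n^{-1/\gamma},\qquad X_n\gtrsim n^{-1/\beta},\qquad Y_n\gtrsim n^{-1/\gamma}.\tag{10}$$

### C.1 The upper bound

Let $w$ be a window of agent $j$ that ends with $l$, and let $s=1/r(w)\le1$. Then
$$\mathbf P_H(w,a_j=h)=\mathbf P_L(w)\,s\tilde f(s)\lesssim\mathbf P_L(w)\,\tilde g(s)=\mu(w,a_j=h).$$
Summing over $w$ gives $S_j\lesssim\Delta_{j-1}$. By (10),
$$\sum_jS_j\lesssim1,\qquad\sum_{j\ge n/4}S_j\lesssim n^{-1/\beta}+n^{-1/\gamma}.\tag{11}$$

We bound the two terms of (8) in turn. Put $n'=\lceil n/2\rceil$ and $k=k_{n'}$. By (6) and Lemma 3, each nonzero $\iota_t$ with $t\ge n'$ is at most $S_j\xi_{k_t}$, where $j=t+1-k_t$. Distinct values of $t$ give distinct values of $j$. We always have $k_t\ge k$, and $k_t>n/4$ when $j<n/4$. Hence
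$$Q:=\sum_{t=n'}^{2n}\iota_t\lesssim n^{-1/\beta}+k^{-1/\beta}n^{-1/\gamma}.$$
The two inequalities in (4) give
$$\sum_{t=n}^{2n}g(X_t)\le X_n+Q\le\xi_{n-n'+1}+2Q\lesssim n^{-1/\beta}+k^{-1/\beta}n^{-1/\gamma}.$$
Since $g(z)\asymp z^{1+\beta}$, Jensen's inequality yields
$$\frac1n\sum_{t=n}^{2n-1}X_{t+1}\lesssim\left(n^{-1-1/\beta}+k^{-1/\beta}n^{-1-1/\gamma}\right)^{1/(1+\beta)}\le G(n,k).$$

For the second term of (8), split at $j=n/4$ and use (11):
$$\sum_{t=n}^{2n-1}\sum_{j=2}^tS_j\,\xi_{t+1-j}\lesssim n^{1-1/\beta}+n^{-1/\gamma}\sum_{m\le2n}m^{-1/\beta}.$$
The last term is $\lesssim n^{-1/\gamma}$ if $\beta<1$, and $\lesssim n^{1-1/\beta}$ if $\beta\ge1$. The double sum is therefore $\lesssim nG(n,k)$, which proves the upper bound.

### C.2 The lower bound

We obtain the three terms of $G$ separately. The first follows from $x_t\ge X_{t+1}$ and (10).

For $j\le2n$, we have $s_j\ge Y_j\gtrsim n^{-1/\gamma}$. Apply Lemma 3 with $r$ equal to a small constant times $m^{-1/\beta}$, chosen so that $f(r)\le1/(2m)$. Together with (5), this gives
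$$\mathbf P_L(D_{j,m})\gtrsim m^{-1/\beta}\,n^{-1-1/\gamma}\qquad(j\le2n,\ m\le m(j)).\tag{12}$$
The second term of $G$ follows, since $x_t\ge\mathbf P_L(D_{t,1})$.

The third term is $\alpha:=v^{1/(1+\beta)}$, where $v:=n^{-1-1/\gamma}k_{2n}^{-1/\beta}$. If $k_{2n}>n/2$ or $\alpha<n^{-1/\beta}$, then $\alpha\lesssim n^{-1/\beta}$ and we are done. Assume therefore that $k_{2n}\le n/2$ and $\alpha\ge n^{-1/\beta}$. The latter inequality means that $\alpha\le nv$.

Call a round $t\in[n,2n)$ *active* if $k_{t+1}=k_t$. At least $n/2$ rounds are active. By (6) and (12), there is $c_1>0$ such that $\iota_t\ge c_1v$ in each of them.

Fix $\eta>0$ and set $Z_t:=\min\{X_t,\eta\alpha\}$. If $X_{t+1}\ge\eta\alpha$, then $Z_{t+1}\ge Z_t$. If $X_{t+1}<\eta\alpha$, then $X_t\le\eta\alpha/c_0$, and so
$$Z_{t+1}-Z_t\ge X_{t+1}-X_t=\iota_t-X_tf(r_t)\ge\iota_t-C_1\eta^{1+\beta}v,$$
where $C_1$ depends only on $F$.

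Let $\nu$ be the number of active rounds with $X_{t+1}<\eta\alpha$. Summing over $t\in[n,2n)$,
$$\eta nv\ge\eta\alpha\ge Z_{2n}-Z_n\ge\nu c_1v-nC_1\eta^{1+\beta}v.$$
For $\eta$ small enough, depending only on $F$, this forces $\nu\le n/4$. At least $n/4$ rounds then satisfy $x_t\ge X_{t+1}\ge\eta\alpha$. ■

## D Proofs of Theorem 3 and Proposition 3

### D.1 Linear memory is sufficient

Assume that $k_n\ge\varepsilon n$ for some $\varepsilon>0$ and all $n\ge2$. Efficiency implies $I<\infty$ by Lemma 7.

Conversely, let $I<\infty$. Lemma 4 gives $S:=\sum_jS_j<\infty$. Since $g$ is convex, $z/g(z)$ is nonincreasing. By (1),
$$\sum_m\xi_m=\sum_m(\xi_m-\xi_{m+1})\frac{\xi_m}{g(\xi_m)}\le\int_0^1\frac z{g(z)}\,dz\le8I.$$
Use (4) with $t=\lceil n/2\rceil$, together with (6) and Lemma 3. For $n\ge4$ this gives
$$X_n\le\xi_{\lfloor n/2\rfloor}+S\,\xi_{\lceil\varepsilon n/2\rceil}.$$
Thus $\sum X_n<\infty$. By (8), $\sum x_n\le\sum X_n+8IS<\infty$.

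### D.2 Linear memory is necessary

Assume $\liminf k_n/n=0$. We construct $F$ with $I<\infty$ and $\mathbf E_L[N]=\infty$.

*The distribution.* Let $\varepsilon_i=2^{-5^i}$ for $i\ge1$. Choose integers $n_i$ such that
$$K_i:=\varepsilon_i^{16}n_i\ge\max\{4,k_{n_i}\},$$
and such that $T_i:=\varepsilon_i^7n_i=K_i\varepsilon_i^{-9}$ is increasing. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $0<p\le\varepsilon_1$, define
$$\frac1{F(p)}:=p^{-1/2}+\sum_i\Big[K_i\,\chi(pK_i/\varepsilon_i)+\varepsilon_iT_i\,\chi(pT_i)\Big].$$
The sum is locally finite, and its $i$-th term has integral at most $4\varepsilon_i$.

Set $\tilde F(p):=p/T_i$ on each of the disjoint intervals $[\varepsilon_i^4,\varepsilon_i]$, with smooth increasing interpolation in between. The two tails so defined carry total mass less than $\frac14$. Spread the remaining mass continuously over $(\varepsilon_1,1-\varepsilon_1)$ so that the mean is $\frac12$. The resulting $F$ satisfies our standing assumptions, and $I<\infty$.

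We now fix a large $i$, and drop the index from $\varepsilon_i$, $K_i$ and $T_i$. By construction,
$$F(\varepsilon/K)\le1/K,\qquad F(1/T)\le1/(\varepsilon T)=\varepsilon^8/K.\tag{13}$$
For $s\in[\varepsilon^3/2,\varepsilon^2]$, (1) gives
$$\tilde f(s)\le\frac{2s}T,\qquad\tilde g(s)\ge\frac{s^2}{8T},\qquad\tilde u(s)\ge\frac s8\big(\tilde f(s)-\tilde f(s/8)\big)\ge\frac{s^2}{32T}.\tag{14}$$

*Step 1: $Y_n$ falls below $\varepsilon^3$ well before round $n_i$.* Since $p/F(p)\le I$ on $(0,1]$, (1) gives $g(z)\ge z^2/(8I)\ge z^2/(8T)$ for $z\le1$. By (2) and (14), $\Delta_n\ge\varepsilon^6/(32T)$ whenever $e_n\ge\varepsilon^3$. As $\sum\Delta_n\le1$, this happens for at most $32T\varepsilon^{-6}=32\varepsilon n_i$ values of $n$. The first round $t_1$ with $Y_{t_1}<\varepsilon^3$ thus satisfies $t_1\le32\varepsilon n_i+2$.

*Step 2: the descent takes more than $T$ rounds.* Let $t_0$ be the last round before $t_1$ with $Y_{t_0}>\delta\varepsilon^2$. It exists because $Y_2>\delta\varepsilon^2$ for large $i$. Also $t_0\to\infty$ with $i$, because every $Y_n$ is positive.

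For $t_0<j<t_1$, Lemma 2 gives $s_j\in[\varepsilon^3,\varepsilon^2]$. Let $\nu$ be the number of these rounds. By (3) and (14),
$$\varepsilon^3>Y_{t_1}\ge c_0\delta\varepsilon^2\left(1-2\varepsilon^2\nu/T\right).$$
For large $i$ this forces $\nu>T$.

*Step 3: each of these rounds contributes at least $1/T$ to $\sum A(\iota_n)$.* Let $t_0<j<t_1$. By Step 1, $j+k_{n_i}\le n_i$ for large $i$, so $m(j)\le k_{n_i}\le K$.

Apply Lemma 3 with $r=\varepsilon/K$. By (1) and (13), $(1-f(r))^{m(j)}\ge(1-2/K)^K\ge\frac1{16}$. With (5), (6) and (14), we get for large $i$
$$\iota_{j+m(j)-1}\ge\frac{c_0\delta^2}{16}\cdot\frac\varepsilon K\cdot\frac{\varepsilon^6}{32T}\ge\frac{\varepsilon^8}{KT}\ge\frac1T\,F\!\left(\frac1T\right).$$
That is, $A(\iota_{j+m(j)-1})\ge1/T$.

The indices $j+m(j)-1$ are distinct and exceed $t_0$. Hence $\sum_{n>t_0}A(\iota_n)\ge1$ for every large $i$. Since $t_0\to\infty$, the series $\sum A(\iota_n)$ diverges. By Lemma 7, $\mathbf E_L[N]=\infty$. This completes the proof of Theorem 3. ■

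### D.3 Proof of Proposition 3

Call each possible observation a window. The observation of agent $n+1$ reveals $a_n$, and is a function of $a_n$ and of the observation of agent $n$. This is all that Lemma 1 and (2) use.

Take $E_n=\{a_1=\dots=a_{n-1}=h\}$, which is a window of agent $n$, and define $\tilde E_n$ likewise. Every $D_{j,m}$ is visible to agent $j+m$. Lemmas 2, 3, 4 and 7 and inequality (8) therefore hold with the same proofs, with $\iota_n=0$ and $m(j)=\infty$.

Lemma 7 shows that efficiency implies $I<\infty$. Conversely, let $I<\infty$. We have $X_{n+1}\le\xi_n$, $\sum_jS_j\le2/\delta$, and $\sum_m\xi_m\le8I$ as in Section D.1. By (8), $\mathbf E_L[N]\le8I(1+2/\delta)$. ■
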